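\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb R}
\newcommand{\ones}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Naive Feature Selection beyond Shapley-Folkman:\\ Sharp Duality Gap Bounds for Sparse Naive Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse multinomial naive Bayes selects $k$ features by maximizing a likelihood under a cardinality constraint. For two classes, Askari, d'Aspremont and El Ghaoui showed that the duality gap of this problem is worth at most four features. With $c$ classes, their Shapley-Folkman argument gives $c+2$. We prove that the exact worst case is
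\[
\sigma_c=\max_{j=1,\dots,c}\frac{j\log(c/j)}{\log c}=\frac{c}{e\log c}-O\Big(\frac1{c\log c}\Big)
\]
features, for $c=2$ (where $\sigma_2=1$) and for every sufficiently large $c$. For all $c$, we prove that the worst case lies between $\sigma_c$ and $(c-1)^2/(c\log c-c+1)$. These bounds hold for arbitrary data, and come with rounding procedures that use at most $k$ features. Unless P${}={}$NP, no bound computable in polynomial time improves on the order $c/\log c$.
\end{abstract}

\keywords{Naive Bayes, Feature Selection, Duality Gap, Dependent Rounding, Entropy Inequalities.}

\maketitle

\section{Introduction}
Text classification problems often have millions of features and many classes, and naive Bayes is one of the few models that remain cheap to train at this scale. Askari, d'Aspremont and El Ghaoui \cite{AdE} showed that it can also select features at little extra cost. They maximize the multinomial likelihood over models whose class distributions differ on at most $k$ features, and bound the optimal value $\phi(k)$ by the value $\psi(k)$ of a convex dual problem. Their main theorem states that, with two classes and $k\ge4$,
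\begin{equation}\label{eq:old}
\psi(k-4)\le\phi(k)\le\psi(k)\le\phi(k+4).
\end{equation}

We call the number $4$ in \eqref{eq:old} the \emph{shift}. It measures the duality gap in features. It comes from counting constraints in the Shapley-Folkman theorem, and the same count gives a shift of $c+2$ for $c$ classes. This paper asks for the smallest shift that is valid for all data. Let
\begin{equation}\label{eq:sigma}
\sigma_c:=\max_{j=1,\dots,c}\frac{j\log(c/j)}{\log c},\qquad \tau_c:=\frac{(c-1)^2}{c\log c-c+1}.
\end{equation}
We obtain the following results.
\begin{itemize}
\item For $c=2$, and for every $c$ above an absolute constant $c_0$, we prove
\[
\psi(k-\sigma_c)\le\phi(k)\le\psi(k)\le\phi(k+\lceil\sigma_c\rceil),
\]
and show that neither shift can be decreased (Theorems~\ref{thm:main} and~\ref{thm:lower}). In particular, the $4$ in \eqref{eq:old} can be replaced by $1$, and with many classes the optimal shift is $c/(e\log c)-o(1)$.

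\item For every $c\ge2$, the same inequalities hold with the explicit shift $\tau_c\sim c/\log c$, and the first one fails for every shift below $\sigma_c$. Our constant $c_0$ is very large, so $\tau_c$ is the bound to use in practice. For $c=1000$ it is below $169$, where the Shapley-Folkman argument gives $1002$.

\item The order $c/\log c$ is not a defect of this particular relaxation. Unless P${}={}$NP, every polynomial-time bound on $\phi$ needs a shift of that order (Proposition~\ref{prop:hard}).
\end{itemize}

The proofs write the loss incurred by rounding a fractional solution as a relative entropy, and bound it one class at a time. A class is expensive only when a single feature accounts for almost all of its counts. Such a feature is very informative, and this is the source of the factor $1/\log c$.

\medskip\noindent\textbf{Related Work on Duality Gaps.}
The use of the Shapley-Folkman theorem for separable problems goes back to Aubin and Ekeland \cite{AE}. Their bound was refined in \cite{UB,BT,KCd}, made algorithmic in \cite{DTd}, and applied to other sparse problems in \cite{AdE2}. Dey and Xu \cite{DX} use randomized rounding and smoothness to obtain vanishing gaps, with sparsity constraints inside each block rather than across blocks. We know of no published improvement of \eqref{eq:old} that is specific to naive Bayes. A more careful count of fractional coordinates, in the spirit of \cite{UB}, lowers the shift in the last inequality from $c+2$ to $c-1$ (see Section~\ref{sec:bidual}). Counting cannot give a sublinear shift, because in our extremal example all $c$ coordinates of the unique relaxed solution are close to $1/e$.

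\medskip\noindent\textbf{Related Work on Entropy Inequalities and Rounding.}
The result closest to ours is the sharp entropy inequality of Bristiel and Caputo \cite[Th.~1.1]{BC} for uniformly random subsets of a finite set. In our setting, it gives the shift $\sigma_c$ in the symmetric case where there are $c$ features, all with the same total count, and the relaxed solution is a constant vector. Their extremizers are Dirac masses, which suggested our treatment of concentrated classes. We have to handle arbitrary counts, arbitrary fractional values, and features that are already selected, and our proof does not use their inequality. The objective below is a Bregman information in the sense of \cite{BMDG}. A related problem, in which selected items can be reweighted freely, is input selection for discrete channels \cite{EBWGW}. Our rounding tools are standard. They are determinantal sampling \cite{Lyons,LM} and ordered pivotal sampling \cite{DT,Chauvet}, which is also known as dependent rounding \cite{Srin}.

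\section{Background on Sparse Naive Bayes}

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, and $\ones_T$ for the indicator vector of a set $T$. The sum of the entries of a nonnegative vector $v$ is $|v|$. Logarithms are natural, and $0\log0=0$. For real $t\ge0$ and $h\in\reals_+^m$, let
\[
\mathcal P_t:=\{x\in[0,1]^m:|x|\le t\},\qquad s_t(h):=\max_{x\in\mathcal P_t}h^\top x.
\]
For integer $t\le m$, this is the sum of the $t$ largest entries of $h$. A coordinate is \emph{fractional} if it lies in $(0,1)$. For a random variable $Q\ge0$ with positive mean, $\Ent(Q):=\E[Q\log(Q/\E Q)]$.

\subsection{Data Setup}
There are $m$ features and $c\ge2$ classes. The training set enters only through the total count $f_{iy}$ of feature $i$ in class $y$. We write
\[
f_i:=(f_{iy})_{y\in[c]},\qquad g_i:=|f_i|,\qquad f(x):=\sum_{i=1}^m x_if_i,
\]
and call $g_i$ the \emph{weight} of feature $i$. As in \cite{AdE}, the counts are assumed positive, which is the case after Laplace smoothing. Zero counts appear only in Section~\ref{sec:lower}.

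\subsection{Sparse Multinomial Naive Bayes}
The training problem is
\begin{equation}\label{eq:smnb}\tag{SMNB}
\begin{array}{rll}
\phi(k):=&\displaystyle\max_{\theta\in[0,1]^{m\times c}}&\sum_{i,y}f_{iy}\log\theta_{iy}\\[2mm]
&\text{s.t.}&\sum_i\theta_{iy}=1,\quad y\in[c],\\
&&\text{at most $k$ rows of $\theta$ are nonconstant.}
\end{array}
\end{equation}
A feature with a constant row has no effect on the classifier. For two classes, the last constraint is the constraint $\|\theta^+-\theta^-\|_0\le k$ of \cite{AdE}. The convex relaxation is
\begin{equation}\label{eq:usmnb}\tag{USMNB}
\psi(t):=C+\min_\alpha s_t(h(\alpha)),\qquad h_i(\alpha):=\sum_yf_{iy}\log\frac{f_{iy}}{g_i\alpha_y},\qquad C:=\sum_ig_i\log\frac{g_i}{|g|},
\end{equation}
where $\alpha$ ranges over the positive probability vectors in $\reals^c$. For $c=2$, this is the dual problem of \cite[Th.~3.2]{AdE}. The function $\psi$ is nondecreasing, and we set $\psi(t)=\psi(0)=C$ for $t<0$. For $t>0$ the objective is strictly convex in $\alpha$, and we will see that the minimum is attained. For $k\in[m]$, we define
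\[
\lambda_k:=\text{the $k$th largest entry of $h(\alpha)$, where $\alpha$ is the minimizer for $t=k$.}
\]
This is the marginal value of a feature in the relaxation.

\subsection{Relative Entropy}
For $a\ge0$ and $b>0$, let $d(a,b):=a\log(a/b)-a+b$, and let $d(0,0):=0$. This function is nonnegative, convex and positively homogeneous, hence subadditive. Taylor's formula gives
\begin{equation}\label{eq:taylor}
d(a,b)=(a-b)^2\int_0^1\frac{(1-t)\,dt}{b+t(a-b)},\qquad\text{so}\qquad\frac{(a-b)^2}{2\max(a,b)}\le d(a,b)\le\frac{(a-b)^2}{b}.
\end{equation}
For $t>0$, the inequality $d(a,tb)\ge0$ reads
\begin{equation}\label{eq:young}
d(a,b)\ge a\log t+b(1-t).
\end{equation}
Taking $t=1/e$ and $t=e$, we get
\begin{equation}\label{eq:compare}
b/2-d(a,b)\le a\le 2b+d(a,b).
\end{equation}
Finally, if $\bar a>0$ is the mean of numbers $a_y\ge0$ under weights $\beta_y>0$ with sum $\mu$, then
\begin{equation}\label{eq:chain}
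\sum_y\beta_y\,d(a_y,b)=\mu\,d(\bar a,b)+\sum_y\beta_y\,d(a_y,\bar a).
\end{equation}

\section{The Duality Gap of Naive Feature Selection}
We first reduce the duality gap to a rounding problem. We then solve this problem for two classes, bound it for any number of classes, and solve it again when there are many classes.

\subsection{The Bidual}\label{sec:bidual}
For $v\in\reals_+^c$, let
\[
\mathcal H(v):=|v|\log|v|-\sum_yv_y\log v_y,\qquad D_\alpha(v):=\sum_yd(v_y,|v|\alpha_y)=-\mathcal H(v)-v^\top\log\alpha.
\]
The function $D_\alpha$ is nonnegative, homogeneous and subadditive. It vanishes exactly on the multiples of $\alpha$, and $D_\alpha(f_i)=h_i(\alpha)$. For every $x\ge0$ and every $\alpha$,
\begin{equation}\label{eq:F}
F(x):=\mathcal H(f(x))-\sum_ix_i\mathcal H(f_i)=h(\alpha)^\top x-D_\alpha(f(x)).
\end{equation}
Thus $F(x)=\min_\alpha h(\alpha)^\top x$, so $F$ is concave and nondecreasing in each coordinate. The formulas in \eqref{eq:bidual} below are the multi-class forms of \cite[Th.~3.2 and Prop.~3.7]{AdE}.

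\begin{proposition}\label{prop:bidual}
For $k\in[m]$ and $t\in(0,m]$,
\begin{equation}\label{eq:bidual}
\phi(k)=C+\max_{|T|\le k}F(\ones_T),\qquad\psi(t)=C+\max_{x\in\mathcal P_t}F(x).
\end{equation}
For $t=k$, there is a maximizer $x$ with $|x|=k$ whose set $J$ of fractional coordinates satisfies $|J|\le c$. The vector $\alpha=f(x)/|f(x)|$ solves \eqref{eq:usmnb}, and $h_i(\alpha)=\lambda_k$ for all $i\in J$.
\end{proposition}
\begin{proof}
Suppose that the rows of $\theta$ outside a set $T$ are constant. Then all classes give the same total mass to $T$. Given this mass, the optimal $\theta_{iy}$ is proportional to $g_i$ outside $T$, and, for each $y$, to $f_{iy}$ inside $T$. The optimal mass is then $|f(\ones_T)|/|g|$, so
\begin{equation}\label{eq:theta}
\theta_{iy}=\frac{g_i}{|g|}\quad(i\notin T),\qquad\theta_{iy}=\frac{|f(\ones_T)|}{|g|}\,\frac{f_{iy}}{f(\ones_T)_y}\quad(i\in T).
\end{equation}
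The objective value of this point is $C+F(\ones_T)$, which proves the first formula.

By \eqref{eq:F}, $F(x)\le s_t(h(\alpha))$ for all $x\in\mathcal P_t$ and all $\alpha$. Let $x$ maximize $F$ on $\mathcal P_t$, with $|x|=t$, and let $\alpha=f(x)/|f(x)|$. The smooth function $D_\alpha$ is minimal at the positive vector $f(x)$, so $\nabla F(x)=h(\alpha)$. Hence $x$ maximizes the linear form $h(\alpha)^\top x$ on $\mathcal P_t$, and $s_t(h(\alpha))=h(\alpha)^\top x=F(x)$. This proves the second formula and the optimality of $\alpha$.

For $t=k$, it also shows that $x_i=1$ if $h_i(\alpha)>\lambda_k$, and $x_i=0$ if $h_i(\alpha)<\lambda_k$. Consider the polytope of points $x'\in[0,1]^m$ that agree with $x$ on these coordinates and satisfy $|x'|=k$ and $f(x')=|f(x')|\alpha$. All of its points are maximizers, by \eqref{eq:F}. The $c$ equations $f(x')=|f(x')|\alpha$ have rank at most $c-1$, so a vertex has at most $c$ fractional coordinates.
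\end{proof}

From now on we fix $k$, $x$, $J$ and $\alpha$ as in Proposition~\ref{prop:bidual}, and write $D=D_\alpha$. The sum $\sum_{i\in J}x_i$ is an integer, so rounding all fractional coordinates up gives $\psi(k)\le\phi(k+c-1)$. To do better, we call \emph{rounding} any $\xi\in\{0,1\}^m$ that agrees with $x$ outside $J$ and has $|\xi|=k$. Every rounding satisfies $h(\alpha)^\top\xi=h(\alpha)^\top x$, so \eqref{eq:F} gives
\begin{equation}\label{eq:gap}
\psi(k)-\phi(k)\le F(x)-F(\xi)=D(f(\xi)).
\end{equation}
A rounding selects $k$ largest entries of $h(\alpha)$, as does the primalization in \cite{AdE}. The whole question is how to break the ties in $J$.

If $\lambda_k=0$, then each $f_i$ with $i\in J$ is a multiple of $\alpha$, so $D(f(\xi))=0$ for every rounding. Otherwise, multiplying all counts by a constant multiplies $F$, $D(f(\xi))$ and $\lambda_k$ by that constant. \emph{In Sections~\ref{sec:two} to~\ref{sec:quality} we therefore normalize $\lambda_k=1$}, except in the statement of Theorem~\ref{thm:main}. Thus
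\[
D(f(x))=0,\qquad D(f_i)=1\quad(i\in J).
\]

\subsection{Two-Class Case}\label{sec:two}
Here a sign argument is enough.

\begin{proposition}\label{prop:two}
If $c=2$, some rounding satisfies $D(f(\xi))\le1$.
\end{proposition}
\begin{proof}
If $J$ is empty, take $\xi=x$. Otherwise, after relabeling, $J=\{1,2\}$ and $x_1+x_2=1$. Let $f_0=\sum_{i:x_i=1}f_i$, and let $u_i=f_{i1}-|f_i|\alpha_1$ for $i=0,1,2$. Since $f(x)$ is a multiple of $\alpha$,
\[
x_1(u_0+u_1)+x_2(u_0+u_2)=0.
\]
So $u_0(u_0+u_i)\le0$ for some $i\in\{1,2\}$, and $u_0+tu_i=0$ for some $t\in[0,1]$. With two classes, this means that $f_0+tf_i$ is a multiple of $\alpha$. Therefore $D(f_0+f_i)\le D(f_0+tf_i)+(1-t)D(f_i)\le1$.
\end{proof}

\subsection{Multi-Class Case}\label{sec:multi}
We now decompose \eqref{eq:gap} over classes. Let $z\in[0,1]^m$ agree with $x$ outside $J$ and satisfy $|z|=k$. Let $K\subseteq J$ be its set of fractional coordinates, and let $\xi$ be a random rounding with $\E\xi=z$. We merge the features with $z_i=1$ into one feature with index $0$, by setting $f_0=\sum_{i:z_i=1}f_i$, $g_0=|f_0|$ and $z_0=\xi_0=1$. For $i\in K_0:=K\cup\{0\}$, define
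\[
B:=|f(z)|,\qquad\beta_y:=B\alpha_y,\qquad w_i:=\frac{z_ig_i}{B},\qquad q_{iy}:=\frac{z_if_{iy}}{\beta_y}.
\]
The vector $q_y=(q_{iy})_{i\in K_0}$ is the \emph{profile} of class $y$. Let
\[
Q_y:=\sum_{i\in K_0}q_{iy}\frac{\xi_i}{z_i},\qquad W:=\sum_{i\in K_0}w_i\frac{\xi_i}{z_i},\qquad S_y:=|q_y|=\E Q_y.
\]
We have $W>0$ and $\E W=|w|=1$. By homogeneity of $d$,
\begin{equation}\label{eq:classes}
D(f(\xi))=\sum_y\beta_y\,d(Q_y,W),\qquad D(f(z))=\sum_y\beta_y\,d(S_y,1),
\end{equation}
and the relations $D(f_i)=1$ become
\begin{equation}\label{eq:budget}
\sum_y\beta_y\,d(q_{iy},w_i)=z_i,\qquad i\in K.
\end{equation}
We view \eqref{eq:budget} as a budget that feature $i$ spends on the classes.

\begin{proposition}\label{prop:explicit}
For every $c\ge2$, some rounding satisfies $D(f(\xi))\le\tau_c$.
\end{proposition}
\begin{proof}
Take $z=x$, so that $K=J$, $S_y=1$ and $q_{iy}\le1$. By Horn's theorem \cite{Horn}, a vector in $[0,1]^J$ with integer sum is the diagonal of a real orthogonal projection $\Pi$. Apply this to $(x_i)_{i\in J}$, and draw $(\xi_i)_{i\in J}$ from the determinantal measure with kernel $\Pi$ \cite{Lyons}. This measure selects exactly $\operatorname{rank}\Pi$ elements, with $\E\xi_i=x_i$ and $\E\xi_i\xi_j=x_ix_j-\Pi_{ij}^2$ for $i\ne j$. The entrywise square $\Pi\circ\Pi$ is positive semidefinite, so the covariance matrix $\diag(x)-\Pi\circ\Pi$ is at most $\diag(x)$.

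We average with the density $W$. By \eqref{eq:taylor}, and since $Q_y-W$ has mean zero,
\[
\min_\xi D(f(\xi))\le\E[W\,D(f(\xi))]\le\sum_y\beta_y\,\E(Q_y-W)^2\le\sum_y\beta_y\sum_{i\in J}\frac{(q_{iy}-w_i)^2}{x_i}.
\]
For $q\le1$, the integral in \eqref{eq:taylor} gives $(q-w)^2\le\kappa(w)\,d(q,w)$, where
\[
\kappa(w):=\Big(\int_0^1\frac{(1-t)\,dt}{w+t(1-w)}\Big)^{-1},\qquad\kappa(0):=0.
\]
With \eqref{eq:budget}, the minimum is thus at most $\sum_{i\in J}\kappa(w_i)$. Up to a factor $2$, the function $\kappa$ is a weighted harmonic mean of nondecreasing affine functions, so it is concave and nondecreasing on $[0,1]$. Since $|J|\le c$ and $\sum_Jw_i\le1$, we conclude that
\[
\sum_{i\in J}\kappa(w_i)\le c\,\kappa(1/c)=\frac{c(1-1/c)^2}{d(1,1/c)}=\tau_c.\qedhere
\]
\end{proof}

\subsection{Primalization}\label{sec:primal}
The variance bound above loses a factor of about $e$ when $c$ is large. To reach $\sigma_c$ we use Algorithm~\ref{alg:round}, which settles the features of large weight first and rounds the others at random. Let
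\[
L:=\log c,\qquad\rho:=L^3/c.
\]
\emph{All lemmas below assume $c\ge c_0$, where $c_0$ is an absolute constant.} We increase $c_0$ finitely many times, each time to satisfy an inequality that involves only $c$.

\begin{algorithm}[h]
\caption{Rounding for Sparse Multinomial Naive Bayes}\label{alg:round}
\begin{algorithmic}[1]
\State \textbf{Input:} the counts $f$, and $x$, $J$ as in Proposition~\ref{prop:bidual}.
\State Set $H=\{i\in J:g_i>\rho|f(x)|\}$, $R=\lceil\sum_{i\in H}x_i\rceil$ and $z=x$.
\State Set $z_i=1$ for the $R$ features of largest weight in $H$, and $z_i=0$ for the rest of $H$.
\State Multiply the coordinates of $z$ in $J\setminus H$ by a common factor in $[0,1]$, so that $|z|=k$.
\State Set $\xi=z$, and scan its fractional coordinates by decreasing weight. Whenever two scanned coordinates $i,j$ are fractional, move $\xi$ in the direction $\pm(e_i-e_j)$ until one of them reaches $0$ or $1$. Choose the sign at random so that the move has mean zero.
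\State \textbf{Output:} the model \eqref{eq:theta} with $T=\{i:\xi_i=1\}$.
\end{algorithmic}
\end{algorithm}

Step 3 is possible because $R\le|H|$. Step 4 is possible because $\sum_Jx_i$ is an integer, hence at least $R$. The definition of $H$ gives $\sum_Hx_i\le1/\rho$, so $R\le1/\rho+1$. We use the notation of Section~\ref{sec:multi} for the vectors $z$ and $\xi$ produced by the algorithm.

\begin{lemma}\label{lem:heavy}
We have $w_i\le\rho z_i$ for $i\in K$, and $D(f(z))\le16R$. For any set $A$ of classes, with $\mu=\sum_{y\in A}\beta_y$,
\begin{equation}\label{eq:forced}
\sum_{y\in A}\beta_yq_{0y}\ge R\Big(\frac{\rho\mu}6-1\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $P=f((z-x)_+)$ and $M=f((x-z)_+)$. The vectors $(z-x)_+$ and $(x-z)_+$ have the same sum, which is at most $R$, so $D(P)\le R$ and $D(M)\le R$. Every feature whose coordinate increases is at least as heavy as every feature whose coordinate decreases, so $|P|\ge|M|$. Also $|M|\le|f(x)|$. Hence $B=|f(x)|+|P|-|M|$ is at least $|f(x)|$, $|P|$ and $|M|$. Since $K$ is disjoint from $H$, the first claim follows.

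Let $\omega(t)=d(1+t,1)$ for $t\ge-1$. By \eqref{eq:taylor}, $\omega(t)/t^2$ is nonincreasing, and $\omega(|t|)\le\omega(t)\le4\omega(|t|)$. The first property gives $\omega(a+b)\le2\omega(a)+2\omega(b)$ for $a,b\ge0$. Therefore, whenever $u,v,u-v\ge-1$,
\[
\omega(u-v)\le4\omega(|u|+|v|)\le8\omega(u)+8\omega(v).
\]
Take $u_y=(P_y-|P|\alpha_y)/\beta_y$ and $v_y=(M_y-|M|\alpha_y)/\beta_y$. Both are at least $-1$, and $u_y-v_y=S_y-1$. Moreover,
\[
\sum_y\beta_y\,\omega(u_y)=D\big(P+(B-|P|)\alpha\big)\le D(P)\le R,
\]
and the same holds for $v$. By \eqref{eq:classes}, $D(f(z))\le16R$.

Let $G$ be the sum of the $R$ vectors $f_i$ selected in step 3. Then $D(G)\le R$, $|G|\ge R\rho|f(x)|$ and $B\le|f(x)|+|G|$. Since $R\rho\le2$, we get $|G|/B\ge R\rho/(1+R\rho)\ge R\rho/3$. By \eqref{eq:compare},
\[
\sum_{y\in A}\beta_yq_{0y}\ge\sum_{y\in A}G_y\ge\frac{|G|\mu}{2B}-D(G)\ge R\Big(\frac{\rho\mu}6-1\Big).\qedhere
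\]
\end{proof}

Step 5 is ordered pivotal sampling. We recall the standard properties that we need.

\begin{lemma}\label{lem:pivot}
The vector $\xi$ is a rounding, $\E\xi=z$, and $\E\xi_i\xi_j\le z_iz_j$ for $i\ne j$. For every $a\in\reals^K$, we have $\Var(\sum_Ka_i\xi_i)\le2\sum_Ka_i^2z_i$. Finally, $|W-1|\le\rho$ for every outcome.
\end{lemma}
\begin{proof}
Each move preserves $|\xi|=k$, and at most one coordinate is fractional at the end, so none is. Each coordinate is a martingale. The product of two distinct coordinates is concave along each move, so it is a supermartingale. The covariance matrix $\Sigma$ of $\xi$ thus has nonpositive off-diagonal entries and zero row sums, which gives
\[
a^\top\Sigma a=\frac12\sum_{i\ne j}|\Sigma_{ij}|(a_i-a_j)^2\le2\sum_ia_i^2\Sigma_{ii}\le2\sum_ia_i^2z_i.
\]
Once an initial segment of $K$ has been scanned, it still has its original sum and has at most one fractional coordinate. Only this coordinate can change later. So the sum of $\xi_i-z_i$ over any initial segment lies in $[-1,1]$. The weights are nonincreasing along the scan, and summation by parts gives $|W-1|=|\sum_Kg_i(\xi_i-z_i)|/B\le\max_Kg_i/B\le\rho$.
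\end{proof}

\subsection{Quality Estimate}\label{sec:quality}
The analysis of Algorithm~\ref{alg:round} rests on two lemmas about a single profile. Let $q\in\reals_+^{K_0}$ be any nonzero vector, and let $S=|q|$ and $Q=\sum_{i\in K_0}q_i\xi_i/z_i$. Then
\begin{equation}\label{eq:ell}
\Ent(Q)=\sum_{i:\,q_i>0}q_i\ell_i,\qquad\ell_i:=\E[\log(Q/S)\mid\xi_i=1].
\end{equation}
By Lemma~\ref{lem:pivot}, $\E[Q\mid\xi_i=1]\le S-q_i+q_i/z_i$. Jensen's inequality then gives
\begin{equation}\label{eq:jensen}
\ell_i\le\log\Big(1+\frac{1-z_i}{z_i}\cdot\frac{q_i}S\Big)\le\log\frac1{z_i}.
\end{equation}
In particular, the index $0$ makes a nonpositive contribution to \eqref{eq:ell}.

\begin{definition}
Let $\varepsilon_0=e^{-120}$ and $\gamma=1/e-\varepsilon_0/20$. A feature $i\in K$ is \emph{central} if $0.1\le z_i\le0.9$. We set $\gamma_i=\gamma$ if $i$ is central, and $\gamma_i=1/4$ otherwise. The profile $q$ is \emph{concentrated} if $1/2\le S\le2$ and $q_i>(1-\varepsilon_0)S$ for some central $i$. This index is unique, and we call it the \emph{leader} of $q$.
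\end{definition}

The first lemma says that a profile which is not concentrated is charged to the budgets \eqref{eq:budget} at a rate strictly below $1/(eL)$.

\begin{lemma}\label{lem:diffuse}
For every profile $q$,
\[
\E\,d(Q,W)\le14\,d(S,1)+\frac1L\sum_{i\in K}\gamma_i\frac{d(q_i,w_i)}{z_i}+\begin{cases}5&\text{if $q$ is concentrated,}\\0&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
Write $d_i=d(q_i,w_i)$ and $\Delta=d(S,1)+\sum_Kd_i/z_i$.

Suppose first that $\Delta\le L^{-2}$. By \eqref{eq:compare}, $S\le3$, and $\max(q_i,w_i)\le L^{-2}+2\rho\le2L^{-2}$ for $i\in K$. We use $W\ge1/2$, the variance bound of Lemma~\ref{lem:pivot}, and both inequalities in \eqref{eq:taylor}:
\[
\E\,d(Q,W)\le2\,\E(Q-W)^2\le2(S-1)^2+4\sum_K\frac{(q_i-w_i)^2}{z_i}\le12\,d(S,1)+\frac{16}{L^2}\sum_K\frac{d_i}{z_i}.
\]
This gives the claim, since $16/L\le1/4$.

Suppose now that $\Delta>L^{-2}$. We have
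\[
\E\,d(Q,W)=d(S,1)-\E[Q\log W]+\Ent(Q).
\]
By \eqref{eq:compare}, $S\le\Delta+2\le3L^2\Delta$, so $-\E[Q\log W]\le2\rho S\le L^{-2}\Delta$. To bound $\Ent(Q)$, we split the indices $i\in K$ in \eqref{eq:ell} into three groups.

The first group consists of the central $i$ with $q_i>(1-\varepsilon_0)S$, if there is one. It contributes at most $S\log10$. If $q$ is concentrated, this is at most $5$. If not, then $S\notin[1/2,2]$, so $d(S,1)/S\ge\log2-1/2$ and $S\log10\le12\,d(S,1)$.

The second group consists of the other indices with $q_i\le L^{-4}z_i$. By \eqref{eq:jensen}, $\ell_i\le L^{-4}/S$ for these indices. Together they contribute at most $L^{-4}\le L^{-2}\Delta$.

Each remaining index has $q_i/w_i\ge L^{-4}/\rho=c/L^7$. Hence $d_i\ge L'q_i$, where $L'=L-7\log L-1$. If $i$ is not central, then $z_i\ell_i\le z_i\log(1/z_i)\le0.231$. If $i$ is central, then $q_i\le(1-\varepsilon_0)S$, and \eqref{eq:jensen} gives
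\[
z_i\ell_i\le z_i\log\frac1{z_i}-\varepsilon_0z_i(1-z_i)\le\frac1e-0.09\,\varepsilon_0.
\]
In both cases $z_i\ell_i\le\gamma_i-0.04\,\varepsilon_0$, so $q_i\ell_i\le(\gamma_i-0.04\,\varepsilon_0)\,d_i/(L'z_i)$.

Adding these bounds, the coefficient of $d(S,1)$ is at most $13+2L^{-2}\le14$. The coefficient of $d_i/z_i$ is at most $(\gamma_i-0.04\,\varepsilon_0)/L'+2L^{-2}$, which is at most $\gamma_i/L$ for large $c$.
\end{proof}

The second lemma says that, among concentrated profiles, any mass outside the leader produces a gain. The exception is a term for features with very small $z_j$, which will turn out to be negligible.

\begin{lemma}\label{lem:conc}
Let $q$ be concentrated with leader $i$, and let $\varepsilon=1-q_i/S$. Then
\[
\Ent(Q)\le q_i\log\frac1{z_i}-\frac{S\varepsilon}{40}\log\frac1\varepsilon+2\sum_{j\in\mathcal E(q)}q_j\log\frac1{z_j},
\]
where $\mathcal E(q):=\{j\in K:z_j\le e^{-60},\ q_j\ge z_j^2/2\}$.
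\end{lemma}
\begin{proof}
The term of the leader in \eqref{eq:ell} is bounded by \eqref{eq:jensen}. Let $j\in K_0\setminus\{i\}$ have $q_j>0$, so that $0<\varepsilon<\varepsilon_0$, and let $u=q_j/(Sz_j)$.

Suppose that $u\le\sqrt\varepsilon$, and let $V=(Q-q_i\xi_i/z_i)/S$. Negative correlation gives
\[
\Prob(\xi_i=0\mid\xi_j=1)\ge1-z_i\ge0.1,\qquad\E[V\mid\xi_j=1]\le u+\varepsilon\le2\sqrt\varepsilon,
\]
and $\E[Q/S\mid\xi_j=1]\le1+u\le2$. On the event $\xi_j=1$, apply $\log t\le t-1$ to $t=V/\sqrt\varepsilon$ if $\xi_i=0$, and to $t=Q/S$ if $\xi_i=1$. In both cases,
\[
\log\frac QS\le\frac{1-\xi_i}2\log\varepsilon+\frac V{\sqrt\varepsilon}+\frac QS-1.
\]
Hence $\ell_j\le3-\frac1{20}\log(1/\varepsilon)\le-\frac1{40}\log(1/\varepsilon)$, because $\log(1/\varepsilon)\ge120$.

Suppose that $u>\sqrt\varepsilon$. Since $q_j\le S\varepsilon$, we get $z_j<\sqrt\varepsilon<e^{-60}$, and then $q_j>Sz_j\sqrt\varepsilon>z_j^2/2$. So $j\in\mathcal E(q)$, and
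\[
\ell_j\le\log\frac1{z_j}\le2\log\frac1{z_j}-\frac12\log\frac1\varepsilon.
\]
The lemma follows from \eqref{eq:ell} and $\sum_{j\ne i}q_j=S\varepsilon$.
\end{proof}

We can now state the main result, without the normalization of $\lambda_k$.

\begin{theorem}[Sharp quality estimate]\label{thm:main}
There is an absolute constant $c_0$ with the following property. Suppose that
\begin{enumerate}
\item[(a)] $c=2$ and $r=\sigma_2=1$, or
\item[(b)] $c\ge2$ and $r=\tau_c$, or
\item[(c)] $c\ge c_0$ and $r=\sigma_c$.
\end{enumerate}
Then, for all positive counts and all $k\in[m]$,
\begin{equation}\label{eq:main1}
0\le\psi(k)-\phi(k)\le r\lambda_k,
\end{equation}
and
\begin{equation}\label{eq:main2}
\psi(k-r)\le\phi(k)\le\psi(k)\le\phi(k+\lceil r\rceil).
\end{equation}
In case \textup{(c)}, Algorithm~\ref{alg:round} returns a feasible point of \eqref{eq:smnb} whose expected objective value is at least $\psi(k)-\sigma_c\lambda_k$.
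\end{theorem}
\begin{proof}
We first deduce \eqref{eq:main2} from \eqref{eq:main1}. If $r\le k$, then, since the $k$ largest entries of $h(\alpha)$ are at least $\lambda_k$,
\[
\psi(k-r)\le C+s_{k-r}(h(\alpha))\le\psi(k)-r\lambda_k\le\phi(k).
\]
If $r>k$, then $\psi(k-r)=C\le\phi(k)$. Applying this inequality at $k+\lceil r\rceil$ gives the last inequality of \eqref{eq:main2} when $k+\lceil r\rceil\le m$. Otherwise it follows from $\psi(k)\le\psi(m)=\phi(m)$.

The lower bound in \eqref{eq:main1} follows from \eqref{eq:bidual}. In cases (a) and (b), the upper bound follows from \eqref{eq:gap} and Propositions~\ref{prop:two} and~\ref{prop:explicit}. For case (c), we normalize $\lambda_k=1$, and show that Algorithm~\ref{alg:round} satisfies
\[
\Lambda:=\E\,D(f(\xi))\le\sigma_c.
\]
The function $t\log(c/t)$ has its maximum $c/e$ at $t=c/e$, and its second derivative is $-1/t$. Taking $j=\lceil c/e\rceil$ in \eqref{eq:sigma} thus gives
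\begin{equation}\label{eq:sigmabounds}
\frac c{eL}-\frac2{cL}\le\sigma_c\le\frac c{eL}.
\end{equation}

Let $A$ be the set of classes with a concentrated profile, and let $\mu=\sum_{y\in A}\beta_y$. If $\mu\le c/L^2$, we apply Lemma~\ref{lem:diffuse} to every class. With \eqref{eq:classes}, \eqref{eq:budget} and Lemma~\ref{lem:heavy}, this gives
\[
\Lambda\le224R+\frac{\gamma c}L+5\mu\le\frac{\gamma c}L+O\Big(\frac c{L^2}\Big).
\]
Since $\gamma<1/e$, this is at most $\sigma_c$ for large $c$. We assume from now on that $\mu>c/L^2$.

\medskip\noindent\emph{Step 1: merging the concentrated classes.}
If $y\in A$ has leader $i$, then $q_{iy}\ge1/4$ and $w_i\le\rho$, so $d(q_{iy},w_i)\ge1$. Summing \eqref{eq:budget} over $K$ gives $\mu\le c$. Consider the mean profile and its random sum,
\[
\nu:=\frac1\mu\sum_{y\in A}\beta_yq_y,\qquad N:=\sum_{i\in K_0}\nu_i\frac{\xi_i}{z_i}=\frac1\mu\sum_{y\in A}\beta_yQ_y.
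\]
By \eqref{eq:compare} and \eqref{eq:budget}, for $i\in K$,
\begin{equation}\label{eq:nu}
\mu\nu_i\le z_i+2\mu w_i\le3L^3z_i,\qquad\text{hence}\qquad\nu_i\le3L^5/c.
\end{equation}
In particular, $\nu$ is not concentrated. By \eqref{eq:chain} and \eqref{eq:budget}, there are numbers $\eta_i\in[0,1]$ such that
\begin{equation}\label{eq:eta}
\sum_{y\in A}\beta_y\,d(q_{iy},\nu_i)=\eta_iz_i,\qquad\mu\,d(\nu_i,w_i)+\sum_{y\notin A}\beta_y\,d(q_{iy},w_i)=(1-\eta_i)z_i.
\end{equation}
The same identity \eqref{eq:chain} splits the loss as
\[
D(f(\xi))=\sum_{y\notin A}\beta_y\,d(Q_y,W)+\mu\,d(N,W)+\sum_{y\in A}\beta_y\,d(Q_y,N).
\]
Lemma~\ref{lem:diffuse} bounds the expectations of the first two terms, with no additive constant. The third term equals $\sum_A\beta_yQ_y\log Q_y-\mu N\log N$. Since $\E[N\log N]\ge|\nu|\log|\nu|$, its expectation is at most
\[
\sum_{y\in A}\beta_y\Ent(Q_y)+\sum_{y\in A}\beta_y\,d(S_y,|\nu|).
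\]
We collect the terms in $S_y$ and $|\nu|$ with \eqref{eq:chain} and \eqref{eq:classes}. They sum to at most $14D(f(z))\le224R$. Therefore
\begin{equation}\label{eq:step1}
\Lambda\le224R+\sum_{i\in K}\frac{\gamma_i(1-\eta_i)}L+\sum_{y\in A}\beta_y\Ent(Q_y).
\end{equation}

For $i\in K$, let $A_i\subseteq A$ be the set of classes with leader $i$, which is empty if $i$ is not central. For $y\in A_i$, let $\varepsilon_y=1-q_{iy}/S_y$. Define
\[
\pi_i:=\frac1\mu\sum_{y\in A_i}\beta_y,\qquad a_i:=\sum_{y\in A_i}\beta_yq_{iy},\qquad\Gamma:=\sum_{y\in A}\beta_yS_y\varepsilon_y\log\frac1{\varepsilon_y},
\]
so that $\sum_K\pi_i=1$. Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:entA}
\sum_{y\in A}\beta_y\Ent(Q_y)\le\sum_{i\in K}a_i\log\frac1{z_i}-\frac\Gamma{40}+\sum_{j\in K}X_j,\qquad X_j:=2\log\frac1{z_j}\sum_{y\in A:\,j\in\mathcal E(q_y)}\beta_yq_{jy}.
\end{equation}

\medskip\noindent\emph{Step 2: the terms $X_j$.}
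These vanish unless $z_j\le e^{-60}$. If $z_j\le c^{-1/4}$, then \eqref{eq:nu} gives
\[
X_j\le6L^3z_j\log(1/z_j)\le\tfrac32L^4c^{-1/4}.
\]
If $c^{-1/4}<z_j\le e^{-60}$, then each class in the sum has $q_{jy}/w_j\ge z_j/(2\rho)\ge c^{3/4}/(2L^3)$, so $d(q_{jy},w_j)\ge Lq_{jy}/2$. By \eqref{eq:budget},
\[
X_j\le4z_j\log(1/z_j)/L\le240e^{-60}/L.
\]
Thus $X_j=0$ for central $j$, and for every other $j$,
\begin{equation}\label{eq:step2}
\frac{\gamma_j(1-\eta_j)}L+X_j\le\frac1{4L}+\frac1{20L}\le\frac\gamma L.
\end{equation}

\medskip\noindent\emph{Step 3: the leaders.}
Fix $i$ with $\pi_i>0$. We bound each term of the first sum in \eqref{eq:eta} from below by \eqref{eq:young}. We take $t=1/\pi_i$ for $y\in A_i$, and $t=\varepsilon_y$ for $y\in A\setminus A_i$. The latter is positive because $q_{iy}>0$. Since $\sum_{A_i}\beta_y/\pi_i=\mu$, this gives
\[
a_i\log\frac1{\pi_i}\le\eta_iz_i+\delta_i,\qquad\delta_i:=\sum_{y\in A\setminus A_i}\beta_y\Big(q_{iy}\log\frac1{\varepsilon_y}+\nu_i\varepsilon_y\Big).
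\]
In class $y$, the entries other than the leader sum to $S_y\varepsilon_y$. Also $|\nu|\le2\le S_y\log(1/\varepsilon_y)$. Hence $\sum_i\delta_i\le2\Gamma$. Leaders have $q_{iy}\ge1/4$, so $\pi_i\le4\nu_i\le c^{-1/2}$ by \eqref{eq:nu}. Let
\[
\chi(z,\pi):=\frac{z\log(1/z)}{\log(1/\pi)},\qquad\chi(z,0):=0.
\]
Using $\log(1/z_i)\le\log10$ and $\log(1/\pi_i)\ge L/2$ for the leaders, we obtain
\begin{equation}\label{eq:step3}
\sum_{i\in K}a_i\log\frac1{z_i}\le\sum_{i\in K}\eta_i\,\chi(z_i,\pi_i)+\frac{10\,\Gamma}L.
\end{equation}
For $L\ge800$, inequalities \eqref{eq:step1} to \eqref{eq:step3} combine into
\begin{equation}\label{eq:combined}
\Lambda\le224R-\frac\Gamma{80}+\sum_{i\in K}\max\Big\{\frac\gamma L,\ \chi(z_i,\pi_i)\Big\}.
\end{equation}

\medskip\noindent\emph{Step 4: the heavy features.}
The index $0$ is never a leader, so $S_y\varepsilon_y\ge q_{0y}$ for $y\in A$. By \eqref{eq:forced} and $\rho\mu>L$,
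\[
\Gamma\ge\sum_{y\in A}\beta_yq_{0y}\ge R(L/6-1).
\]
Hence $224R-\Gamma/80\le0$ for large $c$, and only the sum in \eqref{eq:combined} remains.

\medskip\noindent\emph{Step 5: optimizing over $z$ and $\pi$.}
The function $1/\log(1/\pi)$ is concave on $[0,e^{-2}]$, so it lies below its tangent at $1/c$ on that interval. With $z\log(1/z)\le1/e$ and $\gamma<1/e$, this gives, for large $c$,
\[
\chi(z_i,\pi_i)\le U_i:=\frac1e\Big(\frac1L+\frac{c\pi_i-1}{L^2}\Big),\qquad\frac\gamma L\le U_i-\frac1{L^2}.
\]
Since $\sum_K\pi_i=1$,
\[
\sum_{i\in K}U_i=\frac c{eL}-(c-|K|)\frac{L-1}{eL^2}.
\]
If $|K|<c$, or if one of the maxima in \eqref{eq:combined} equals $\gamma/L$, it follows that $\Lambda\le c/(eL)-1/L^2$. This is at most $\sigma_c$ by \eqref{eq:sigmabounds}.

In the remaining case, $|K|=c$, every feature in $K$ is a leader, and $\Lambda\le\sum_K\chi(z_i,\pi_i)$. All the pairs $(z_i,\pi_i)$ then lie in $[0.1,0.9]\times(0,c^{-1/2}]$. The function $\chi$ is concave on this rectangle. Indeed, with $u=\log(1/z)\in[0.1,2.31]$ and $v=\log(1/\pi)\ge L/2$,
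\[
\frac{\partial^2\chi}{\partial z^2}=-\frac1{zv}<0,\qquad\det\nabla^2\chi=\frac{u(v-2)-(u-1)^2}{\pi^2v^4}>0.
\]
The sum $j=\sum_Kz_i$ is an integer in $[c]$, and Jensen's inequality yields
\[
\Lambda\le c\,\chi\Big(\frac jc,\frac1c\Big)=\frac{j\log(c/j)}L\le\sigma_c.\qedhere
\]
\end{proof}

The constant $C=\phi(0)$ is the log-likelihood of the model that uses no feature. Since $k\lambda_k\le\psi(k)-C$, inequality \eqref{eq:main1} also gives the relative bound
\[
\phi(k)-C\ge\Big(1-\frac rk\Big)(\psi(k)-C).
\]
So the relaxation is asymptotically exact as soon as $k$ is large compared with $c/\log c$. This includes regimes with far fewer selected features than classes, where a shift of order $c$ gives no relative bound at all.

\section{Lower Bounds}\label{sec:lower}
This section shows that Theorem~\ref{thm:main} cannot be improved in cases (a) and (c). Our examples are simplest with zero counts. The first formula in \eqref{eq:bidual} holds for nonnegative counts, with the same proof. The right-hand sides of both formulas are continuous in the counts. A strict inequality between them therefore persists when a small positive number is added to every count.

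\subsection{Extremal Data}

\begin{theorem}[Optimality of the shift]\label{thm:lower}
Let $c\ge2$ and $0\le r<\sigma_c$. There are positive counts and an integer $k>r$ such that $\psi(k-r)>\phi(k)$. For $c=2$, such counts exist for every $k\ge1$.
\end{theorem}
\begin{proof}
Take $m=c$ and $f_i=e_i$, so that each class has its own feature. Then $F(x)=\mathcal H(x)$, and \eqref{eq:bidual} gives
\[
\phi(k)-C=k\log k,\qquad\psi(t)-C=t\log c\qquad(k,t\le c).
\]
Let $k$ attain the maximum in \eqref{eq:sigma}. Then $k\ge\sigma_c>r$, and $(k-r)\log c>(k-\sigma_c)\log c=k\log k$.

For $c=2$ and any $k$, take $k$ features equal to $(1,0)$ and one feature equal to $(M,M)$. A set $T$ that omits the last feature has $F(\ones_T)=0$. A set of size at most $k$ that contains it has $F(\ones_T)\le(k-1)\log2$, by \eqref{eq:F} with $\alpha=(1/2,1/2)$. Now let $t=k-r>k-1$. Let $x$ put mass $M^{-1/2}$ on the last feature and spread the mass $t-M^{-1/2}$ evenly on the others. As $M\to\infty$, the vector $\alpha=f(x)/|f(x)|$ tends to $(1/2,1/2)$, and
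\[
F(x)=h(\alpha)^\top x\ge(t-M^{-1/2})\log(1/\alpha_1)\longrightarrow t\log2>(k-1)\log2.\qedhere
\]
\end{proof}

Taking $r=\lceil\sigma_c\rceil-1$ shows that the integer shift $\lceil\sigma_c\rceil$ in \eqref{eq:main2} is optimal as well. Since $\sigma_c>1$ for $c\ge5$, one extra feature is not enough with five or more classes.

\subsection{Complexity}
A stronger relaxation might remove the gap in the examples above. We show that it cannot reduce the order of the shift in general. We use the following theorem of Petrank \cite{Petrank}. There is an $\epsilon\in(0,1)$ such that, given disjoint sets $Y_1,Y_2,Y_3$ of size $k$ and a family of triples in $Y_1\times Y_2\times Y_3$, it is NP-hard to distinguish the case where there are $k$ disjoint triples from the case where there are at most $(1-\epsilon)k$.

\begin{proposition}\label{prop:hard}
There is a constant $\delta>0$ such that, given counts in $\{0,1\}^{m\times c}$ and $k$, it is NP-hard to distinguish between
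\[
\phi(k)-C\ge3k\log k\qquad\text{and}\qquad\phi\big(k+\lfloor\delta c/\log c\rfloor\big)-C\le3k\log k-\delta c.
\]
Hence, unless \textup{P${}={}$NP}, no function $\tilde\psi$ computable in polynomial time satisfies
\[
\phi(k)\le\tilde\psi(k)\le\phi\big(k+\lfloor\delta c/\log c\rfloor\big)
\]
on all instances.
\end{proposition}
\begin{proof}
Take one class per element, so that $c=3k$. Take one feature per triple, equal to its indicator vector. We may assume that there are at least $k$ triples. If $T$ is a set of $j$ triples and $n_y$ of them contain $y$, then
\[
F(\ones_T)=3j\log j-\sum_yn_y\log n_y.
\]
A set of $k$ disjoint triples gives $3k\log k$.

Suppose that at most $(1-\epsilon)k$ triples are disjoint. Let $\delta=\epsilon/21$ and $j\le k+\delta c/\log c\le2k$. By monotonicity of $F$, we may assume $j\ge k$. Deleting at most $\sum_y(n_y-1)_+$ triples makes $T$ disjoint, so
\[
\sum_yn_y\log n_y\ge\sum_y(n_y-1)_+\ge\epsilon k.
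\]
The derivative of $3t\log t$ is at most $6\log c$ on $[k,2k]$. Therefore
\[
F(\ones_T)\le3k\log k+6\delta c-\epsilon k=3k\log k-\delta c.\qedhere
\]
\end{proof}

\section{Conclusion}
The worst-case duality gap of sparse multinomial naive Bayes is worth exactly one feature for two classes, and exactly $\sigma_c\sim c/(e\log c)$ features for a large number $c$ of classes. Unless P${}={}$NP, no tractable relaxation improves on this by more than a constant factor. The threshold $c_0$ in our proof is effective but enormous, and we have not tried to reduce it. For $3\le c<c_0$ we have not determined the optimal shift, and have only placed it between $\sigma_c$ and $\tau_c$. The symmetric case settled in \cite{BC} suggests that $\sigma_c$ may be the answer for every $c$.

\end{document}
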